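\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Respondent-Driven Sampling When Recruiters Quit Unobserved: Minimax Rates in a Markov Counting-Process Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the counting-process model of respondent-driven sampling (RDS) due to Berchenko, Rosenblatt and Frost, recruitment times reveal the size $N$ of a hidden population, and the prevalence of a trait in it, at rate $N^{-1/2}$.
Their theory takes the number of active recruiters to be known at all times, and the numbers of seeds and of recruits to be proportional to $N$.
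We determine what can be achieved without these three assumptions.
We suppose that recruiters quit unobserved at an unknown constant rate, that recruitment is supercritical, that the number of degree classes is fixed, and that the scaled parameters lie in a known small ball.
The data are the times and degrees of $n$ recruits descended from $s$ seeds, where $s/n$ and $n/N$ are below a small constant and $n$ is at least of order $N^{2/3}$.
We prove that the minimax relative error for $N$ is of order
\[
\frac{N}{n^{3/2}}+\Big(s+\log n+\frac{n^5}{N^4}\Big)^{-1/2},
\]
with one exception. Around parameters with equal rates in all classes and reproduction number $3/2$, the term $n^5/N^4$ becomes $n^7/N^6$.
Thus, with a bounded number of seeds, no estimator improves on $(\log N)^{-1/2}$ for samples of size up to $N^{4/5}$.
The same rates hold for prevalence, if the trait is assigned at random within classes and is correlated with the reciprocal of the recruitment rate.
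Using the record of who recruited whom removes the second term of the error.
The lower bound rests on the fact that the conditional law of the number of active recruiters has a generating function with only real zeros.
\end{abstract}

\section{Introduction}

Respondent-driven sampling (RDS) reaches a hidden population by asking a few seeds to recruit their peers, who then recruit in turn \citep{Heck}.
People with many acquaintances are likely to be recruited sooner, and the usual correction postulates a sampling probability proportional to degree.
\citet{BRF} showed that this postulate can be dropped if the times of recruitment are used.
Each degree class is recruited more slowly as it is depleted, and the slowdown reveals its size.
They proved that the maximum likelihood estimators of the class sizes and of prevalence are asymptotically normal, at the parametric rate.

Their argument needs the number $I_t$ of people who are trying to recruit at time $t$.
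They mention that recruiters might be removed at a constant rate, as in an epidemic, and set this aside on the grounds that removals are observed.
They also let the number of seeds and the sample size grow in proportion to the population.
Yet a participant who loses interest does not usually tell the investigator, and surveys often begin with a handful of seeds and reach a small part of the population.
How far do their results extend in these directions?

We answer this question up to constant factors.
If the sample is a small fixed fraction of the population, the parametric rate survives, even with one seed and hidden removals.
If the sampling fraction tends to zero, hidden removals can be very costly.
A larger population with a faster turnover of recruiters produces almost the same recruitment curve as a smaller one with a slower turnover.
With few seeds, and over a polynomial range of sample sizes, only the random fluctuations around the curve tell the two apart.
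Our main result is that these fluctuations supply only a bounded amount of information each time the sample doubles.

Section~\ref{sec:results} sets out the model, reviews related work, and gives an example, followed by the lower bound and matching upper bounds.
Section~\ref{sec:discussion} discusses consequences for survey practice. The longer proofs are in the Appendix.

\section{Results}
\label{sec:results}

We keep the notation of \citet{BRF} where possible. In particular, $v\to\infty$ indexes a sequence of populations.

\subsection{Problem Setup}

The model is as follows.
\begin{description}
\item[(M1)] There is a fixed number $d\ge1$ of degree classes. Apart from the seeds, class $k$ has $N_k=vf_k$ members, and $N=\sum_kN_k$. The sum of the $f_k$ is unknown, so $v$ gives only the order of magnitude of $N$.
\item[(M2)] Recruitment starts from a known number $I_0=s$ of seeds. If $n_{k,t}$ members of class $k$ have been recruited by time $t$, each active recruiter recruits another at rate $\beta_k(N_k-n_{k,t})/v$. Recruits become active at once.
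\item[(M3)] Each active recruiter is removed, independently, at rate $\gamma>0$.
\item[(M4)] The data are the times $T_i$ and classes $K_i$ of the first $n$ recruits. Removals are not observed. We put $T_0=0$, and $T_i=\infty$ if recruitment dies out before the $i$th recruit.
\end{description}
The unknown parameter is $\theta=(f,\beta,\gamma)\in(0,\infty)^{2d+1}$. We write $n_t=\sum_kn_{k,t}$ and
\[
a=\sum_k\beta_kf_k,\qquad r=a-\gamma,\qquad R=a/\gamma,\qquad h=n/v .
\]
Thus $r$ is the initial growth rate, $R$ is the reproduction number, and $h$ has the order of the sampling fraction.
We call $\theta$ \emph{exceptional} if $\beta_1=\dots=\beta_d$ and $R=3/2$.

\paragraph{Relation to other domains.}
When $I_t$ is observed, a change of clock turns each class into the software reliability model of \citet{JM}, whose large-sample theory is well developed \citep{BM,VanPul}.
The rate $N/n^{3/2}$ is what the classical variance formula for that model suggests at small sampling fractions, and we claim no novelty for this term.
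Other approaches to population size in RDS use the order of the degrees \citep{HGM} or a random graph model \citep{CWH}.

In epidemiology, (M1--4) describe a Susceptible-Infected-Removed (SIR) epidemic of which only the infections are seen.
It is well known that early incidence determines $a-\gamma$ much better than $\gamma$.
\citet{Mel} analyze this through approximations to the deterministic model, with known $N$ and independent observation noise.
Closest to our question, \citet{Riz} fit a finite-population Hawkes process to the infection times. They report simulations in which $N$ is much harder to estimate without the removals.
We know of no earlier minimax bound for $N$ in this experiment.

Two of our tools have older relatives.
Our estimator based on fluctuations follows the idea of \citet{Heyde}, who estimates the offspring variance of a branching process from one squared residual per generation.
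The link between real zeros and sums of Bernoulli variables is classical \citep{Pitman}, and \citet{LV} study its preservation by birth--death chains.

\paragraph{Short summary of the main results.}
Put $j=3$ near an exceptional parameter and $j=2$ elsewhere, and let
\begin{equation}\label{rate}
\eps=\frac{v}{n^{3/2}}+\Big(s+\log n+\frac{n^{2j+1}}{v^{2j}}\Big)^{-1/2}.
\end{equation}
Under conditions (T1--2) of \S\ref{prelim} we prove the following.
\begin{enumerate}
\item Every estimator of $N$ has worst-case relative error at least of order $\eps$. The same holds for the error in prevalence, under the conditions of Corollary~\ref{cor}.
\item A minimum-distance estimator attains the rate $\eps$ for all of $\theta$.
\item If the recruiter of each recruit is also known, the optimal rate is $v/n^{3/2}$, just as if removals were observed.
\end{enumerate}

\subsection{An Example}

Take $d=1$ and few seeds. By \S\ref{limit}, when a fraction $z$ of the population has been recruited, the limiting growth rate of the sample is
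\[
r-\Big(r+\frac\gamma2\Big)z+\frac{\gamma}{6}z^2+\frac{\gamma}{12}z^3+\cdots .
\]
Informally, a sample of size $n$ measures this curve with error $n^{-1/2}$, for $z$ up to $n/N$.
The linear term emerges at $n\approx N^{2/3}$, but reveals only $(r+\gamma/2)/N$.
The quadratic term emerges at $n\approx N^{4/5}$, and in general leaves two candidates.
For instance, $(a,\gamma)=(2,1)$ in a population of size $N$, and $(a,\gamma)=(5,4)$ in a population of size $2N$, give
\[
1-\tfrac32z+\tfrac16z^2+\tfrac1{12}z^3+\cdots
\qquad\text{and}\qquad
1-\tfrac32z+\tfrac16z^2+\tfrac1{24}z^3+\cdots
\]
after $zN$ recruits.
The two candidates merge at $R=3/2$. Near that value the cubic term is needed, and it emerges at $n\approx N^{6/7}$.
Table~\ref{tab} lists the rates that follow from our theorems.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Recruiters known & Data (M4), $j=2$ & Data (M4), $j=3$\\
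\hline\hline
$2/3<\alpha\le4/5$ & $N^{1-3\alpha/2}$ & $(\log N)^{-1/2}$ & $(\log N)^{-1/2}$\\
$4/5<\alpha\le6/7$ & $N^{1-3\alpha/2}$ & $N^{2-5\alpha/2}$ & $(\log N)^{-1/2}$\\
$6/7<\alpha<1$ & $N^{1-3\alpha/2}$ & $N^{2-5\alpha/2}$ & $N^{3-7\alpha/2}$\\
\hline
\end{tabular}
\caption{Order of the minimax relative error for $N$, with $n\asymp N^\alpha$ and a bounded number of seeds.\label{tab}}
\end{table}

\subsection{Asymptotic Analysis}

We first state our conditions (\S\ref{prelim}), then study the deterministic limit (\S\ref{limit}), and finally give the main theorems (\S\ref{main}).

\subsubsection{Technical preliminaries}
\label{prelim}

The numbers $s$ and $n$ may depend on $v$. We assume:
\begin{description}
\item[(T1)] The parameter lies in a known closed ball $\Theta\subset(0,\infty)^{2d+1}$, of positive radius and with center $\theta^*$, on which $R>1$. Either $\theta^*$ is exceptional and $j=3$, or $\Theta$ contains no exceptional point and $j=2$.
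\item[(T2)] $1\le s\le h_0n$ and $v^{2/3}\le n\le h_0v$, where $h_0>0$ is a sufficiently small constant depending only on $\Theta$.
\end{description}
Every parameter with $R>1$ is the center of a ball as in (T1).
Let $\Theta_v$ be the set of $\theta\in\Theta$ for which all $vf_k$ are integers.

When the recruited counts form the vector $vu$, the recruitment rate per recruiter and the law of the next class are
\[
b(u)=\sum_k\beta_k(f_k-u_k),\qquad \pi_k(u)=\frac{\beta_k(f_k-u_k)}{b(u)} .
\]
We take $h_0$ so small that, for $\theta\in\Theta$ and $\|u\|_1\le h_0$, each $f_k-u_k$ is bounded away from zero and
\begin{equation}\label{super}
1-\gamma/b(u)\ge3c_0
\end{equation}
for some $c_0>0$.
The positive constants $c,C$ may change from line to line. They depend only on $\Theta$ and on the quantity being estimated, and they remain valid if $h_0$ is decreased. Inequalities are asserted for large $v$.

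Comparing the jumps of $I_t$ with a random walk, Eq.(\ref{super}) gives $\PP_\theta(T_n<\infty)\ge3c_0$.
We judge estimators on this event. Thus $X=O_P(t_v)$ means
\[
\lim_{M\to\infty}\limsup_{v\to\infty}\sup_{\theta\in\Theta_v}\PP_\theta\big(|X|>Mt_v\mid T_n<\infty\big)=0 .
\]

It is convenient to construct the process on the clock $\int I_t\,dt$.
Let $vu_i$ be the vector of class counts among the first $i$ recruits, draw $K_{i+1}$ from $\pi(u_i)$, and put $b_i=b(u_i)$.
Independently, take standard exponential variables $\xi_1,\xi_2,\dots$ and a Poisson process $Q$ of rate $\gamma$. Set
\begin{equation}\label{clock}
\Lambda_i=\sum_{l\le i}\frac{\xi_l}{b_{l-1}},\qquad
Y(z)=s+\#\{i\ge1:\Lambda_i\le z\}-Q(z),\qquad
T_i=\int_0^{\Lambda_i}\frac{dz}{Y(z)},
\end{equation}
with $T_i=\infty$ if $Y$ reaches zero before $\Lambda_i$. Then $Y$ is the number of active recruiters on the new clock.

\subsubsection{Convergence to a deterministic function}
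\label{limit}

Let $\bar u(x)$ solve $\partial_x\bar u=\pi(\bar u)$ with $\bar u(0)=0$. Put $\bar b=b(\bar u)$, $\bar\pi=\pi(\bar u)$ and
\[
y(x)=\int_0^x\Big(1-\frac{\gamma}{\bar b}\Big),\qquad
g(x)=\frac{\bar b(x)y(x)}{x},\qquad
\Phi_\theta(x)=\big(g(x),\bar\pi(x)\big).
\]
These functions are smooth in $(\theta,x)\in\Theta\times[0,h_0]$.
Ignoring the seeds, $vy(x)$ approximates the number of active recruiters after $vx$ recruits, and $g(x)$ the growth rate of the sample.

\begin{Lemma}\label{fluid}
For $1\le i\le n$,
\begin{equation}\label{L2}
\E\max_{l\le i}\big|vu_l-v\bar u(l/v)\big|^2
+\E\max_{1\le l\le i}\ \sup_{\Lambda_{l-1}\le z\le\Lambda_l}\big|Y(z)-s-vy(l/v)\big|^2\le Ci .
\end{equation}
If $0\le i_1<i_2\le n$, $s+i_1\ge i_2/3$ and $i_2\to\infty$, then
\begin{equation}\label{duration}
T_{i_2}-T_{i_1}=\int_{i_1}^{i_2}\frac{dl}{s\bar b(l/v)+l\,g(l/v)}+O_P(i_2^{-1/2}).
\end{equation}
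\end{Lemma}

\begin{proof}
The argument is the standard one of \citet{Kurtz}.
The process $vu_l-\sum_{p<l}\pi(u_p)$ is a martingale with bounded increments, and $v\bar u(l/v)=\sum_{p<l}\bar\pi(p/v)+O(1)$.
Doob's and Gronwall's inequalities bound the first term of Eq.(\ref{L2}).
Next, $Y(\Lambda_l)-s-\sum_{p<l}(1-\gamma/b_p)$ is a martingale whose increments have bounded variance.
The sum differs from $vy(l/v)$ by at most $C(1+\max_{p\le l}|vu_p-v\bar u(p/v)|)$.
Also, $Y(\Lambda_l)-1\le Y\le Y(\Lambda_{l-1})$ on $[\Lambda_{l-1},\Lambda_l)$. This bounds the second term.

For $i_1<l\le i_2$ we have $s+vy(l/v)\ge ci_2$. So, up to a factor $1+O_P(i_2^{-1/2})$, the duration equals
$\sum_l\xi_l/\{\bar b(l/v)(s+vy(l/v))\}$.
This sum has variance $O(1/i_2)$, and its mean is within $O(1/i_2)$ of the integral.
\end{proof}

We now ask what the first few Taylor coefficients of $\Phi_\theta$ determine. Define
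\[
\pi_k^0=\frac{\beta_kf_k}{a},\quad
\mu=\sum_k\pi_k^0\frac{\beta_k}{a},\quad
e_k=\frac{\beta_k}{a}-\mu,\quad
\sigma^2=\sum_k\pi^0_ke_k^2,\quad
\nu=(2r+\gamma)\mu .
\]
The differential equation gives $\partial_x\bar b=-\sum_k\beta_k\bar\pi_k$ and
$\partial_x\log\bar\pi_k=-(e_k-\sum_le_l\bar\pi_l)\,a/\bar b$.
Hence $\bar b/a=1-\mu x+\sigma^2x^2/2+O(x^3)$, and
\begin{align}
\bar\pi_k(x)&=\pi_k^0\Big(1-e_kx+\tfrac12(e_k^2-\sigma^2-\mu e_k)x^2\Big)+O(x^3),\label{piexp}\\
g(x)&=r-\tfrac12\nu x+\tfrac16\big(\gamma\mu^2+(3r+\gamma)\sigma^2\big)x^2+O(x^3).\label{gexp}
\end{align}
If all $e_k$ vanish, then $\bar b=a(1-\mu x)$ exactly, and the coefficient of $x^3$ in $g$ is $\gamma\mu^3/12$.

The terms of order zero and one determine precisely $(r,\pi^0,e,\nu)$. The parameters sharing these values form a curve indexed by $\mu$, which we call a \emph{ridge}:
\begin{equation}\label{ridge}
\gamma=\frac\nu\mu-2r,\qquad f_k=\frac{\pi_k^0}{\mu+e_k},\qquad\beta_k=(r+\gamma)(\mu+e_k).
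\end{equation}
Along a ridge $df_k/d\mu=-af_k/\beta_k$. Accordingly, we call a continuously differentiable function $\psi(f)$ \emph{sensitive} if
\begin{equation}\label{sensitive}
\sum_k\frac{f_k}{\beta_k}\frac{\partial\psi}{\partial f_k}\ne0\quad\text{at }\theta^* .
\end{equation}
The function $\psi=\log\sum_kf_k=\log(N/v)$ is always sensitive.

\begin{Lemma}\label{geometry}
For $\theta,\theta'\in\Theta$ let $\delta=|\theta-\theta'|$, and let $\delta_l$ be the norm of the coefficient of $x^l$ in $\Phi_\theta-\Phi_{\theta'}$.
\begin{enumerate}
\item[(a)] $\delta\le C(\delta_0+\delta_1+|\gamma-\gamma'|)$.
\item[(b)] There is $\delta_*>0$ such that $\delta\le C(\delta_0+\dots+\delta_j)$ whenever $\delta\le\delta_*$.
\item[(c)] Let $\psi$ be sensitive. For all small $t>0$ there are $\theta,\theta'$ within $Ct$ of $\theta^*$ such that $\delta_0=\dots=\delta_{j-1}=0$ and $|\psi(f)-\psi(f')|\ge ct$.
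\end{enumerate}
\end{Lemma}

\begin{proof}
A smooth map on $\Theta$ whose differential is everywhere injective satisfies a lower Lipschitz bound for nearby points, by Taylor's theorem and compactness. If the map is also injective, the bound holds for all pairs.
By Eq.(\ref{ridge}), $\theta$ is a smooth function of $\gamma$ and the coefficients of order at most one. This proves (a).

For (b), it remains to differentiate along a ridge. The derivatives in $\mu$ of the quadratic coefficients in Eqs.(\ref{piexp}--\ref{gexp}) are $-\pi^0_ke_k/2$ and $\mu(\gamma-2r)/6$.
They all vanish exactly when $\theta$ is exceptional. In that case $\gamma\mu^3/12$ has derivative $\gamma\mu^2/12\ne0$.

For (c), take $\mu=\mu^*\pm t$ on the ridge through $\theta^*$.
If $\theta^*$ is exceptional, $\bar\pi$ is the same constant along this ridge. Moreover $\gamma\mu^2=\mu(\nu-2r\mu)$ is symmetric about $\mu^*=\nu/(4r)$, so $\delta_2=0$ as well.
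\end{proof}

\subsubsection{Minimax rates}
\label{main}

Closeness of the deterministic limits does not by itself make two models hard to distinguish, since the data also contain $n$ random waiting times. The following proposition bounds everything they can add.

\begin{Proposition}\label{twopoint}
Assume (M1--4) and (T1--2). For $\theta,\theta'\in\Theta_v$ put $\delta=|\theta-\theta'|$ and
\[
\Xi=\sup_{0\le x\le h}\Big(|\Phi_\theta-\Phi_{\theta'}|+x\,|\partial_x(\Phi_\theta-\Phi_{\theta'})|\Big),
\qquad D^2=\delta^2(s+\log n)+n\,\Xi^2 .
\]
The total variation distance between the laws of the data under $\theta$ and $\theta'$ is at most $C\big(D+(\log n)^{-1/2}\big)$.
\end{Proposition}

\begin{proof}
See \S\ref{app:filter} and \S\ref{app:twopoint}.
\end{proof}

Our main theorems follow, with $\eps$ given by Eq.(\ref{rate}).

\begin{Theorem}[Lower Bound with Hidden Removals]\label{lower}
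Assume (M1--4) and (T1--2), and let $\psi$ be sensitive, for instance $\psi=\log(N/v)$. There is $c>0$ such that
\[
\liminf_{v\to\infty}\ \inf_{\hat\psi}\ \sup_{\theta\in\Theta_v}
\PP_\theta\big(|\hat\psi-\psi(f)|>c\,\eps\mid T_n<\infty\big)\ge\tfrac13 ,
\]
where the infimum is over all estimators, randomized or not.
\end{Theorem}

\begin{proof}
We apply Proposition~\ref{twopoint} to the pairs of Lemma~\ref{geometry}(c); see \S\ref{app:lower}.
\end{proof}

\begin{Theorem}[Attainment of the Lower Bound]\label{upper}
Under (M1--4) and (T1--2) there is an estimator with $\hat\theta-\theta=O_P(\eps)$.
\end{Theorem}

\begin{proof}
We fit the durations and compositions of a few blocks of recruits. When $s<\log n$ we add a statistic that measures the fluctuations of the doubling times. See \S\ref{app:noise} and \S\ref{app:upper}.
\end{proof}

\begin{Theorem}[Value of the Recruitment Tree]\label{tree}
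Assume (M1--4) and (T1--2), and suppose that the recruiter of every recruit is also observed. Then there is an estimator with $\hat\theta-\theta=O_P(v/n^{3/2})$.
The conclusion of Theorem~\ref{lower} holds with $v/n^{3/2}$ in place of $\eps$, even if all removals are observed too.
\end{Theorem}

\begin{proof}
The lower bound is in \S\ref{app:lower} and the estimator in \S\ref{app:tree}.
\end{proof}

To treat prevalence, let each member of class $k$ carry a trait with probability $p_k$, independently of everything else. The trait is recorded for every recruit, and the target is $H=\sum_kp_kN_k/N$.

\begin{Corollary}[Prevalence]\label{cor}
Under (M1--4) and (T1--2) there is an estimator with $\widehat H-H=O_P(\eps)$.
If $\sum_kf_k(p_k-H)/\beta_k\ne0$ at $\theta^*$, the conclusion of Theorem~\ref{lower} holds for $H$, even when the $p_k$ are known.
\end{Corollary}

\begin{proof}
By Lemma~\ref{fluid}, each class has at least $cn$ recruits with probability tending to one. So the sample proportions estimate the $p_k$ within $O_P(n^{-1/2})$, and we combine them with Theorem~\ref{upper}.
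When the $p_k$ are known, the traits can be simulated from the classes, and the stated condition is Eq.(\ref{sensitive}) for $\psi=H$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have found how much accuracy is lost when the active recruiters cannot be counted.
At a small fixed sampling fraction, Eq.(\ref{rate}) is of order $N^{-1/2}$ whatever the number of seeds. The rate of \citet{BRF} then needs neither many seeds nor observed removals.
At vanishing sampling fractions the situation changes. With a bounded number of seeds, enlarging a survey from $N^{0.7}$ to $N^{0.8}$ recruits improves the best attainable error by at most a constant factor.

There are two remedies.
The first is to use more seeds. For $n\asymp N^\alpha$ with $2/3<\alpha<1$, times and degrees attain the complete-data rate if and only if $s$ is at least of order $n^3/N^2$.
The second is cheaper, since coupons already link recruits to recruiters.
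When the active recruiters are known, these links carry no information about $\theta$, because each recruitment is credited to a uniformly chosen active recruiter.
When removals are hidden, the links can turn a logarithmic rate into a polynomial one.
For epidemics, where infectors are rarely known, Theorem~\ref{lower} with $d=1$ limits what incidence alone can say about the size of the susceptible population.

\subsection{Future Research}

We have determined rates and not constants. Our estimators were designed to attain those rates, and we have not studied them in finite samples.
The model assumes exact times, a common exponential removal law, and no limit on coupons.
The lower bound persists in any larger model containing ours, and under any coarsening of the times, but the upper bounds would need new arguments.
An unknown removal distribution is the most natural next case.

\section{Appendix}

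We use two standard facts about counting processes \citep[Chapter~II]{ABGK}.
First, the intensity with respect to the observed history is the conditional expectation of the full intensity.
Second, if two laws have intensities $\lambda_k$ and $\lambda_k'$ with bounded ratios and at most $n$ recruitments, the likelihood formula gives their Kullback--Leibler divergence up to a stopping time $\tau$ as
\begin{equation}\label{KL}
\E\int_0^\tau\sum_k\Big(\lambda_k\log\frac{\lambda_k}{\lambda_k'}-\lambda_k+\lambda_k'\Big)dt
\le\E\int_0^\tau\sum_k\frac{(\lambda_k-\lambda_k')^2}{\lambda_k'}\,dt .
\end{equation}
By Pinsker's inequality, total variation is at most the square root of this divergence. A prime always marks a quantity computed with $\theta'$, never a derivative.

\subsection{The conditional law of the number of active recruiters}
\label{app:filter}

Suppose that $I_t$ is known and positive at some initial time, after which only recruitments are observed.
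Denote the conditional mean, variance and third cumulant of $I_t$ by $m$, $\rho m$ and $\chi m$. Let $b$ be the current recruitment rate per recruiter, and put $F=\chi-\rho-2\rho^2$.

\begin{Lemma}\label{filter}
At all times $0\le\rho\le1$ and $|\chi|\le1$. Between recruitments,
\begin{equation}\label{flow}
\dot m=-(\gamma+b\rho)m,\qquad\dot\rho=\gamma(1-\rho)-b\rho(1+\rho)-bF .
\end{equation}
At a recruitment, $m$ increases by $1+\rho$ and $\rho$ changes by $F/(m+1+\rho)$, where the values are those just before the jump.
\end{Lemma}

\begin{proof}
Let $\mathcal G(z)$ be the conditional generating function, which is initially a positive power of $z$.
Over a period of length $t$, a recruiter stays active without recruiting with probability $\alpha_1=e^{-(b+\gamma)t}$. It is removed without recruiting with probability $\alpha_0=\gamma(1-\alpha_1)/(b+\gamma)$.
A period without recruitments therefore replaces $\mathcal G(z)$ by a multiple of $\mathcal G(\alpha_0+\alpha_1z)$.
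A recruitment of any class has rate proportional to $I_t$ and adds one recruiter, so it replaces $\mathcal G$ by a multiple of $z^2\partial_z\mathcal G$.

Both operations keep all zeros in $(-\infty,0]$, the second by Rolle's theorem.
Hence $\mathcal G$ factors into linear generating functions, and $I_t$ is conditionally distributed as a sum of independent Bernoulli variables.
For each of these, the variance and the absolute third cumulant are at most the mean. This gives the bounds on $\rho$ and $\chi$.

Put $\mathcal K(w)=\log\mathcal G(e^w)$. Up to terms not depending on $w$, we have
$\partial_t\mathcal K=(\gamma e^{-w}-\gamma-b)\,\partial_w\mathcal K$ between recruitments, and $\mathcal K$ jumps by $w+\log\partial_w\mathcal K$ at a recruitment.
Differentiating once at $w=0$ gives the statements about $m$.
Differentiating twice shows that the variance has time derivative $(\gamma-2\gamma\rho-b\chi)m$ and jump $\chi-\rho^2$. Dividing by the mean gives the statements about $\rho$.
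\end{proof}

Recruitments occur at rate $bm$, so on average the jumps of $\rho$ nearly cancel the term $-bF$ in Eq.(\ref{flow}). Boundedness is therefore all we need to know about the third cumulant.

\subsection{Proof of Proposition~\ref{twopoint}}
\label{app:twopoint}

We may assume $D\le1$, so that $\delta\le(\log n)^{-1/2}$. Put $L=\lceil\log n\rceil$ and $Z_0=s+L$. All expectations are under $\theta$.

\paragraph{Step 1: revealing the beginning.}
Reveal all removal times up to $T_L$, which can only increase the distance.
The complete-data intensities are $I_t$ times rates that are bounded below and differ by $O(\delta)$.
Since $\E\int_0^{T_L}bI_t\,dt\le L$, the divergence of this initial segment is at most $C\delta^2L$.
If $T_L=\infty$, nothing more is observed.
By Eqs.(\ref{super}) and (\ref{L2}), the probability that $T_L<\infty$ and $I_{T_L}<2c_0Z_0$ is at most $C/L$.

It therefore suffices to bound the distance conditionally on any initial segment with $T_L<\infty$ and $I_{T_L}\ge2c_0Z_0$.
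Fix one, and restart the clock at $T_L$ without resetting the counts. Let $Z=s+n_t$, and let $vu$ be the current vector of class counts.

Class $k$ now has observed intensity $\lambda\pi_k$, where $\lambda=bm$, $b=b(u)$ and $\pi=\pi(u)$.
Compute $m',\rho',F',b',\pi',\lambda'$ from the same observed path using $\theta'$, and put
\[
\Delta=\lambda-\lambda',\qquad\eta=\rho-\rho' .
\]
Initially $\eta=0$ and $|\Delta|\le C\delta Z_0$.
Let $\tau$ be the first time at which $n_t=n$, or $m\le c_0Z$, or $|\Delta|\ge\lambda/2$. This is a stopping time of the observed history.
Since $m\le Z$, all of $m,m',\lambda,\lambda'$ lie between $cZ$ and $CZ$ before $\tau$.
Also $\tau$ is bounded, because $m$ decays at least at rate $\gamma$ between recruitments.

\paragraph{Step 2: the conditional mean.}
By Lemma~\ref{filter},
\[
m_t=m_0+\sum_{i=L}^{n_t-1}\Big(1-\frac\gamma{b_i}\Big)+\mathcal M_t,
\qquad d\mathcal M_t=\Big(\rho+\frac\gamma b\Big)_{t-}(dn_t-\lambda\,dt).
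\]
The integrand is bounded. By Doob's inequality, the supremum of $\mathcal M^2$ up to the $i$th recruitment has expectation at most $Ci$.
By Eq.(\ref{super}), $m\le c_0Z$ forces $|\mathcal M|\ge c_0Z$. Considering separately the ranges $2^lZ_0\le Z<2^{l+1}Z_0$ gives
\begin{equation}\label{exit1}
\PP(m_\tau\le c_0Z_\tau)\le\sum_{l\ge0}\frac{C}{2^lZ_0}\le\frac CL .
\end{equation}
Let $W_t$ be the supremum up to time $t$ of $|vu-v\bar u(n_t/v)|+|m-vy(n_t/v)|$.
It starts at $O(Z_0)$. The proof of Eq.(\ref{L2}), with the above decomposition of $m$, gives
\begin{equation}\label{W}
\E W_\tau^2\le C(Z_0^2+n).
\end{equation}

\paragraph{Step 3: the mismatch between the models.}
Define
\[
\Gamma(u,z)=\big(b(u)-\gamma\big)-\big(b'(u)-\gamma'\big)
-z\sum_k\pi_k(u)\Big(\beta_k-\beta_k'\frac{b(u)}{b'(u)}\Big).
\]
We first evaluate this on the deterministic path of $\theta$, for $x\le h$.
Integrating $\bar\pi-\bar\pi'$ gives $\bar u-\bar u'=O(\Xi)$. Hence
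\[
b'(\bar u)=\bar b'+O(\Xi),\qquad
\pi'(\bar u)=\bar\pi+O(\Xi),\qquad
\bar by=xg=\bar b'y'+O(\Xi).
\]
Since $\partial_x(xg)=\bar b-\gamma-y\sum_k\beta_k\bar\pi_k$, and likewise for $\theta'$, we obtain
\[
\Gamma(\bar u,y)=\partial_x(xg-xg')+O(\Xi)=O(\Xi).
\]
The functions $\Gamma$ and $\pi-\pi'$ are smooth and vanish identically when $\theta=\theta'$. So they are $C\delta$-Lipschitz in $(u,z)$, for $\|u\|_1\le h_0$ and bounded $z$. Along the observed path, therefore,
\[
|\Gamma(u,m/v)|+|\pi-\pi'|\le C\omega,\qquad\text{where }\ \omega=\Xi+\frac{\delta W_t+1}{v}.
\]
There are at most $n$ recruitments, and their intensity is $\lambda$. With Eq.(\ref{W}) this gives
\begin{equation}\label{omega}
\E\int_0^\tau\lambda\omega^2dt\le n\,\E\omega_\tau^2
\le C\Big(n\Xi^2+\frac{\delta^2n(Z_0^2+n)+n}{v^2}\Big)\le C\Big(D^2+\frac1L\Big).
\end{equation}

\paragraph{Step 4: the two intensities stay close.}
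Let $\A$ denote the drift under $\theta$, that is, the derivative between jumps plus the sum of the jumps weighted by their intensities.
Before $\tau$, Lemma~\ref{filter} and $|F|,|F'|\le4$ give
\begin{align*}
\A\rho&=\gamma(1-\rho)-b\rho(1+\rho)+O(1/Z),\\
\A\rho'&=\gamma'(1-\rho')-b'\rho'(1+\rho')+F'\,\frac{\Delta-b'(1+\rho')}{m'+1+\rho'} .
\end{align*}
Thus $\A\eta=-\{\gamma+b(1+\rho+\rho')\}\eta+O\big(\delta+(1+|\Delta|)/Z\big)$. The jumps of $\eta$ are $O(1/Z)$, so
\begin{equation}\label{eta}
\A(\eta^2)\le-\gamma\eta^2+C\Big(\delta^2+\frac1Z+\frac{\Delta^2}{Z^2}\Big).
\end{equation}

Between recruitments $\dot\lambda=-(\gamma+b\rho)\lambda$. A recruit of class $k$ lowers $b$ by $\beta_k/v$, and so changes $\lambda$ by
\[
G_k=b(1+\rho)-\beta_k(m+1+\rho)/v .
\]
The same formulas hold with primes. Substituting $\lambda'=\lambda-\Delta$ and $m'=(bm-\Delta)/b'$, we find
\[
\A\Delta=-\Big(\gamma'+b'\rho'+\frac{\lambda}{vb'}\sum_k\pi_k\beta_k'\Big)\Delta
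+\lambda\big(\Gamma(u,m/v)+O(1/v)\big),
\]
and $G_k-G_k'=O(\delta+|\eta|+|\Delta|/v)$.
The coefficient of $-\Delta$ is at least $\gamma'$. Since $Z$ only increases, and $Z\le v$,
\begin{equation}\label{Delta}
\A\Big(\frac{\Delta^2}{Z}\Big)
\le\frac{2\Delta\,\A\Delta+\lambda\sum_k\pi_k(G_k-G_k')^2}{Z}
\le-\gamma'\frac{\Delta^2}{Z}+C_1\big(\lambda\omega^2+\delta^2+\eta^2\big)
\end{equation}
for a constant $C_1$.

Let $U=\Delta^2/Z+(C_1/\gamma)\eta^2$. As $Z\ge L\to\infty$, Eqs.(\ref{eta}--\ref{Delta}) yield
\[
\A U\le-c\,\Delta^2/Z+C\big(\lambda\omega^2+\delta^2+1/Z\big).
\]
Using $\lambda\ge cZ$ to compare time with the number of recruits,
\[
\E\int_0^\tau\Big(\delta^2+\frac1Z\Big)dt
\le C\sum_{i=L}^{n-1}\Big(\frac{\delta^2}{s+i}+\frac1{(s+i)^2}\Big)
\le C\Big(\delta^2\log n+\frac1L\Big).
\]
Since $U_0\le C\delta^2Z_0$, optional stopping and Eq.(\ref{omega}) now give
\begin{equation}\label{energy}
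\E U_\tau+\E\int_0^\tau\frac{\Delta^2}{Z}\,dt\le C\Big(D^2+\frac1L\Big).
\end{equation}

\paragraph{Step 5: conclusion.}
By Eqs.(\ref{KL}), (\ref{omega}) and (\ref{energy}), the divergence up to $\tau$ is at most
\[
C\,\E\int_0^\tau\big(\Delta^2/Z+\lambda|\pi-\pi'|^2\big)dt\le C(D^2+1/L).
\]
If $n_\tau<n$ and $m_\tau>c_0Z_\tau$, then $|\Delta_\tau|\ge\lambda_\tau/2$, and so $U_\tau\ge cL$.
Markov's inequality and Eqs.(\ref{exit1}) and (\ref{energy}) thus give $\PP(n_\tau<n)\le C/L$.
On $\{n_\tau=n\}$ the history up to $\tau$ contains all the data.
The conditional distance is therefore at most $C/L+C(D^2+1/L)^{1/2}$, as required. \hfill$\square$

\subsection{The lower bounds in Theorems~\ref{lower} and \ref{tree}}
\label{app:lower}

We use Le Cam's two-point method.
Suppose that the laws under $\theta$ and $\theta'$ are at total variation distance $z\le c_0/2$, and that $|\psi(f)-\psi(f')|>2t$.
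Every estimate then errs by more than $t$ for one of the two parameters.
Write $P=\PP_\theta(T_n<\infty)$. If both conditional error probabilities were below $1/3$, we would have $P\le P/3+(P+z)/3+z$. That is, $P\le4z$, which contradicts $P\ge3c_0$.
It remains to find a suitable pair for each term of $\eps$. Let $c_1>0$ be a small constant.

For the first term put $t=c_1v/n^{3/2}$, so that $1/v\ll t\le c_1$.
By Eq.(\ref{sensitive}), $\nabla\psi(f^*)\ne0$. Choose $f,f'\in v^{-1}\mathbb Z^d$ within $Ct$ of $f^*$ with $|\psi(f)-\psi(f')|\ge ct$.
Set $\gamma=\gamma'=\gamma^*$, and define $\beta,\beta'$ by $\beta_kf_k=\beta_k'f_k'=\beta_k^*f_k^*$.
The recruitment rates per recruiter then differ by $|\beta_k-\beta'_k|u_k\le Cth$, and the removal rates agree.
By Eq.(\ref{KL}), the divergence for the complete history, including recruiters and removals, is at most $Cnt^2h^2=Cc_1^2$.
This proves the lower bound in Theorem~\ref{tree}.

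For the second term put $t=c_1(s+\log n+nh^{2j})^{-1/2}$, so that again $t\gg1/v$.
Take the pair in Lemma~\ref{geometry}(c). The difference $\Phi_\theta-\Phi_{\theta'}$ has no terms of order below $j$, and its $j$th derivative in $x$ is $O(t)$. Hence $\Xi\le Cth^j$.
Rounding $f$ and $f'$ to $v^{-1}\mathbb Z^d$ changes $\delta$, $\Xi$ and the values of $\psi$ by $O(1/v)$.
Thus $D^2\le Cc_1^2+o(1)$, and Proposition~\ref{twopoint} applies.
Using, for each $v$, the pair that corresponds to the larger term proves Theorem~\ref{lower}. \hfill$\square$

\subsection{Estimation from fluctuations}
\label{app:noise}

\begin{Lemma}\label{noise}
If $s<\log n$, there are estimators with $|\tilde a-a|+|\tilde\gamma-\gamma|=O_P((\log n)^{-1/2})$.
\end{Lemma}

\begin{proof}
Let $i_*=\lfloor\sqrt n\rfloor$, $J=\lfloor\frac18\log_2n\rfloor$ and $\mathcal S=\{2^J,2^{J+1},\dots,2^{2J-1}\}$. Define
\[
\tilde r=\frac{\log2}{T_{2i_*}-T_{i_*}},\qquad
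\widetilde V=\frac1J\sum_{i\in\mathcal S}i\,\big(\tilde r\,(T_{2i}-T_i)-\log2\big)^2 .
\]
By Eq.(\ref{duration}), $\tilde r-r=O_P(n^{-1/4})$. With $q=\gamma/r$, we shall show that
\begin{equation}\label{V}
\widetilde V=V(q)+O_P(J^{-1/2}),\qquad V(q)=\tfrac12+2(1-\log2)\,q(1+q).
\end{equation}
The derivative of $V$ is bounded away from zero on $[0,\infty)$. So the lemma follows on solving $V(\tilde q)=\max(\widetilde V,\frac12)$ for $\tilde q\ge0$, and setting $\tilde\gamma=\tilde q\tilde r$ and $\tilde a=\tilde r+\tilde\gamma$.

Only the first $2i_*$ recruits are used. Replacing their rates $b_{l-1}$ by $a$ in Eq.(\ref{clock}) costs a divergence of at most $C\sum_{l\le2i_*}(l/v)^2\to0$, so we make this replacement. Put
\[
A_l=\xi_l-1,\qquad
B_l=\frac ar\Big(Q(\Lambda_l)-Q(\Lambda_{l-1})-\frac\gamma a\Big),\qquad
S_l=B_1+\dots+B_l .
\]
The pairs $(A_l,B_l)$ are independent and identically distributed, with mean zero and uniformly exponential tails.
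Given $\xi_l$, the increment of $Q$ is Poisson with mean $\gamma\xi_l/a$. Hence
\[
\E A_l^2=1,\qquad\E A_lB_l=q,\qquad\E B_l^2=q+2q^2 .
\]

By Bernstein's inequality, with probability tending to one we have $\xi_l+|B_l|\le\log^2n$ and $|S_l|\le\sqrt l\log^2n$ for all $l\le2i_*$.
On this event $Y=(r/a)(l-S_{l-1}+O(\log^2n))$ throughout $[\Lambda_{l-1},\Lambda_l)$. If recruitment survives, then for $2^J<l\le 2i_*$,
\[
r(T_l-T_{l-1})=\frac{\xi_l}{l}+\frac{\xi_lS_{l-1}}{l^2}+O\Big(\frac{\log^6n}{l^2}\Big).
\]
Sum this over $i<l\le2i$. The martingale sum $\sqrt i\sum_lA_lS_{l-1}/l^2$ has second moment $O(1/i)$, and $n^{1/8}/2\le i\le n^{1/4}$ for $i\in\mathcal S$. So, uniformly over $i\in\mathcal S$,
\[
\sqrt i\,\big(\tilde r(T_{2i}-T_i)-\log2\big)=X_i+O_P(n^{-1/20}),\qquad
X_i=\sqrt i\sum_{l=i+1}^{2i}\Big(\frac{A_l}{l}+\frac{S_{l-1}}{l^2}\Big).
\]

Now $X_i$ is a linear form in the first $2i$ pairs, with coefficients $O(i^{-1/2})$. The coefficient of $B_l$ is $\sqrt i\,\{1/\max(l,i)-1/(2i)+O(i^{-2})\}$. Up to an error $O(1/i)$, therefore,
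\[
\E X_i^2=\int_1^2\frac{dx}{x^2}+2q\int_1^2\frac1x\Big(\frac1x-\frac12\Big)dx
+(q+2q^2)\Big\{\frac14+\int_1^2\Big(\frac1x-\frac12\Big)^2dx\Big\}=V(q).
\]
For $i\le p$ we have $|\E X_iX_p|\le C\sqrt{i/p}$, and the joint cumulant of $(X_i,X_i,X_p,X_p)$ is $O(1/p)$.
Hence $|\mathrm{Cov}(X_i^2,X_p^2)|\le Ci/p$.
As $\mathcal S$ is a geometric progression, the average of the $X_i^2$ has variance $O(1/J)$. This proves Eq.(\ref{V}).
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
\label{app:upper}

Put $n_0=\lfloor n/8\rfloor$, and call $((2p-1)n_0,\,2pn_0]$, for $p=1,\dots,4$, the \emph{late blocks} of recruits.
For a candidate $\theta\in\Theta$, let $\mathcal R(\theta)$ be the largest absolute value among the following residuals.
\begin{enumerate}
\item For each late block $(i_1,i_2]$: its duration minus the integral in Eq.(\ref{duration}), multiplied by $\sqrt{i_2}$.
\item For each late block and each $k$: its number of recruits of class $k$ minus $\int_{i_1}^{i_2}\bar\pi_k(l/v)\,dl$, divided by $\sqrt n$.
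\item If $s\ge\log n$: the residuals as in item 1 for the blocks $(0,s]$ and $(2s,3s]$. If $s<\log n$: the quantities $\sqrt{\log n}\,(\tilde a-a)$ and $\sqrt{\log n}\,(\tilde\gamma-\gamma)$.
\end{enumerate}
Let $\hat\theta$ be a measurable minimizer of $\mathcal R$ over $\Theta$.
At the true parameter $\mathcal R=O_P(1)$, by Lemmas~\ref{fluid} and \ref{noise}.
It is thus enough to prove a deterministic statement: for fixed $M\ge1$ and large $v$, if $\mathcal R(\theta)$ and $\mathcal R(\theta')$ are at most $M$, then $\delta=|\theta-\theta'|\le CM\eps$.

On each block used, both the length and the denominator in Eq.(\ref{duration}) are of order $i_2$.
Subtract the two predicted durations. By the mean value theorem for integrals, the block contains a real number $l$ with
\begin{equation}\label{mvt}
\big|s\,(\bar b-\bar b')(l/v)+l\,(g-g')(l/v)\big|\le CM\sqrt{i_2}.
\end{equation}
On $[0,h]$ we have $\bar b-\bar b'=a-a'+O(h\delta)$ and $g-g'=r-r'+O(h\delta)$.
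Put $\eps_1=(s+\log n)^{-1/2}$. We claim that
\begin{equation}\label{early}
|a-a'|+|\gamma-\gamma'|\le C(M\eps_1+h\delta).
\end{equation}
For $s<\log n$ this is immediate from item 3. Otherwise it follows from Eq.(\ref{mvt}), applied at one point with $l/s\in[0,1]$ and one with $l/s\in[2,3]$.

Next apply Eq.(\ref{mvt}) to the late blocks, using Eq.(\ref{early}) and $(s/n)\eps_1\le n^{-1/2}$.
We obtain four points of $[0,h]$, at mutual distances at least $ch$, where $|g-g'|\le C(Mn^{-1/2}+(s/n)h\delta)$.
Item 2 gives four such points for each $\bar\pi_k-\bar\pi_k'$.
On $[0,h]$, the function $\Phi_\theta-\Phi_{\theta'}$ is within $Ch^4\delta$ of its cubic Taylor polynomial. Lagrange interpolation then gives
\begin{equation}\label{coeff}
h^l\delta_l\le C\big(Mn^{-1/2}+(s/n)h\delta+h^4\delta\big),\qquad l=0,1,2,3 .
\end{equation}

Insert Eqs.(\ref{early}) and (\ref{coeff}) into Lemma~\ref{geometry}(a).
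The terms containing $\delta$ on the right total at most $Ch_0\delta$, and can be absorbed if $h_0$ is small. Hence
\begin{equation}\label{first}
\delta\le CM\big(v/n^{3/2}+\eps_1\big).
\end{equation}
If $\delta>\delta_*$, then $CM\eps_1<\delta/2$ for large $v$, so $\delta\le CMv/n^{3/2}$ and we are done.

Suppose $\delta\le\delta_*$. Eq.(\ref{first}) implies $(s/n)h\delta\le CMn^{-1/2}$.
Lemma~\ref{geometry}(b) and Eq.(\ref{coeff}) now give $\delta\le CMn^{-1/2}h^{-j}+Ch^{4-j}\delta$.
Since $j\le3$, the last term can again be absorbed. Together with Eq.(\ref{first}),
\[
\delta\le CM\Big(\frac v{n^{3/2}}+\min\big\{\eps_1,\,(nh^{2j})^{-1/2}\big\}\Big)\le CM\eps .
\]
This proves Theorem~\ref{upper}. \hfill$\square$

\subsection{The estimator in Theorem~\ref{tree}}
\label{app:tree}

Let $i_1=\lfloor n/2\rfloor$, and call the seeds and the first $i_1$ recruits \emph{old}.
Let $n^{\mathrm{old}}$ be the number of recruits in $(i_1,n]$ whose recruiter is old.
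By Lemma~\ref{fluid}, we may condition on a surviving path of $Y$ with $Y\ge cn$ on $[\Lambda_{i_1},\Lambda_n]$.
Given this path, each removal and each recruitment is assigned to a uniformly chosen active recruiter.

Let $\varphi$ be the fraction of active recruiters who are old, so that $\varphi=1$ at $\Lambda_{i_1}$.
The $l$th recruitment multiplies $\varphi$ by $1-1/Y(\Lambda_l)$, and the product of these factors stays bounded away from zero.
A removal changes $\varphi$ by $O(1/n)$, with conditional mean zero.
So $\varphi$ divided by the product is a martingale with at most $s+n$ increments, each of size $O(1/n)$.
Moreover, $n^{\mathrm{old}}$ differs from the sum of the values of $\varphi$ just before the recruitments by a martingale with bounded increments.
Doob's inequality and Eq.(\ref{L2}) give
\begin{equation}\label{old}
n^{\mathrm{old}}=\int_{i_1}^n\exp\Big(-\int_{i_1}^{i}\frac{dl}{s+vy(l/v)}\Big)di+O_P(\sqrt n).
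\end{equation}

In \S\ref{app:upper}, replace item 3 by the residual of Eq.(\ref{old}), divided by $\sqrt n$. Suppose again that $\mathcal R(\theta),\mathcal R(\theta')\le M$.
The two predictions for $n^{\mathrm{old}}$ differ by the integral of $v(y-y')(l/v)$ over $[i_1,n]$ against a nonnegative weight of order $(n-l)/n^2$.
Hence $v|(y-y')(l/v)|\le CM\sqrt n$ for some $l\in[i_1,n]$.
Since $v(y-y')(l/v)=l\{\gamma'/a'-\gamma/a+O(h\delta)\}$, we get
\[
|\gamma/a-\gamma'/a'|\le C(Mn^{-1/2}+h\delta).
\]
Eq.(\ref{mvt}) on a late block gives $|r-r'|\le C(Mn^{-1/2}+h\delta+h_0|a-a'|)$.
As $a=r/(1-\gamma/a)$ and $h_0$ is small, these two bounds imply Eq.(\ref{early}) with $n^{-1/2}$ in place of $\eps_1$.
The derivation of Eq.(\ref{first}) is unchanged, and yields $\delta\le CMv/n^{3/2}$. \hfill$\square$

\end{document}
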